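# The Probability That a Product of Positive Definite Quadratic Forms Is Convex

Claude

*Autonomous unpublished manuscript*

**Abstract** Convexity conditions for a product of $m$ positive definite quadratic forms have so far been studied in the worst case. This paper asks: *how likely is such a product to be convex?* We take independent, identically distributed real Wishart matrices with identity covariance. First, let $m\to\infty$. With probability tending to one, uniformly in the dimension and the degrees of freedom, the product is convex if the largest condition number is below $(8-\varepsilon)m$ and nonconvex if it is above $(8+\varepsilon)m$. Consequently, for uniformly distributed trace-one positive definite matrices of fixed order $n\ge2$, the probability of convexity tends to a constant strictly between 0 and 1, which is $e^{-1/2}$ for $n=2$. Second, for fixed $m$ and growing dimension, the probability drops from 1 to 0 at a critical ratio of dimension to degrees of freedom. This ratio is the best constant in a new deterministic convexity condition, and we find it in closed form for $m=2$ and for all $m\ge200$.

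**Keywords** Convex analysis · Quadratic forms · Condition numbers · Wishart matrices · Phase transition

## 1 Introduction

Let $q_A(y)=\frac12y^TAy$, and consider
$$f=\prod_{i=1}^m q_{A_i},$$
where $A_1,\dots,A_m$ are $n\times n$ positive definite matrices and $m,n\ge2$. Hiriart-Urruty [8] asked for the Legendre-Fenchel transform of $f$ when $m=2$. Zhao gave a formula for two factors in [15] and for any number of factors in [16]. Both formulas assume that $f$ is convex.

Zhao [16] also proved that $f$ is convex if all the scaled matrices $A_j^{-1/2}A_iA_j^{-1/2}$ have condition number at most $(2m+1+2\sqrt{4m-2})/(2m-3)$. Lin and Sinnamon [9] improved this condition, and showed that for two factors the bound $17+12\sqrt2$ is necessary and sufficient. Reznick [12] proved that every positive definite form becomes convex after multiplication by a high power of $y^Ty$. The volume of the cone of all convex forms of a fixed degree was estimated by Blekherman [2].

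Zhao's bound tends to 1 as $m$ grows, and this is read in [16] as a sign that additional factors make convexity less likely. A sufficient condition cannot decide that point, so we ask: *how likely is a product of positive definite quadratic forms to be convex?* We know of no earlier work on this question.

Let $G_1,\dots,G_m$ be independent $d\times n$ matrices with independent standard normal entries, where $d\ge n$. Put $A_i=G_i^TG_i/d$, and let $p(m,n,d)$ be the probability that $f$ is convex. When $d=n+1$, the density of $G_i^TG_i$ depends only on the trace. Hence $p(m,n,n+1)$ is the *fraction, by volume, of all $m$-tuples of trace-one positive definite matrices whose product is convex*.

We answer the question in two regimes. First, when $m\to\infty$, convexity is decided by the worst-conditioned factor, and the critical condition number is $8m$ to leading order, however $n$ and $d$ vary (Theorem 3.4). For fixed $n$ and $d$ this gives
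$$\lim_{m\to\infty}p(m,n,d)=\begin{cases}0,&d=n,\\ e^{-\zeta_n},&d=n+1,\\ 1,&d\ge n+2,\end{cases}$$
where $0<\zeta_n<\infty$, $\zeta_2=1/2$ and $\zeta_3=23/16$. The uniform distribution thus lies exactly on the border between losing and gaining convexity.

Second, let $m$ be fixed, $n\to\infty$ and $n/d\to\gamma$. There is a constant $\gamma_m^*\in(0,1)$ such that $p(m,n,d)$ tends to 1 for $\gamma<\gamma_m^*$ and to 0 for $\gamma>\gamma_m^*$ (Theorem 4.4). For $m=2$ and for $m\ge200$, this constant is the root $\gamma_m\in(0,1)$ of
$$(1-\gamma)\Big(1-\frac{\gamma}{m-1}\Big)=\frac{2}{1+\sqrt{\tau_m}},\qquad \tau_m=\frac{(m+1)(2m-1)}{m-1}.\tag{1}$$
In particular, $\gamma_2^*=1-1/\sqrt2$ and $\gamma_m^*=1-\sqrt{2/m}+O(1/m)$. The formula comes from a sharp deterministic convexity condition (Theorem 2.4), which admits scaled matrices with condition numbers above $8m$.

Section 2 develops the deterministic condition. Sections 3 and 4 treat the two regimes, and Sect. 5 concludes.

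## 2 A Mean-Square Condition for Convexity

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$ for $A\succ0$. For vectors $y\ne0$ and $x$, put
$$b_A=\frac{x^TAy}{y^TAy},\qquad c_A=\frac{x^TAx}{y^TAy},\qquad \psi_A=c_A-2b_A^2 .$$
Then $b_A^2\le c_A$ and $|\psi_A|\le c_A$. For the $i$th factor of a product we write $b_i,c_i,\psi_i$.

**Lemma 2.1** *The product $f$ is convex if and only if*
$$\Psi(y,x):=\sum_{i=1}^m\psi_i+\frac1m\Big(\sum_{i=1}^m b_i\Big)^2\ge0$$
*for all $y\neq0$ and $x$. Moreover, $\Psi(ty,sx+ry)=(s/t)^2\Psi(y,x)$ for $t\ne0$.*

*Proof* The function $F=f^{1/(2m)}$ is the gauge of $\{f\le1\}$, so $f$ is convex if and only if $F$ is. At $t=0$, the first two derivatives of $\log F(y+tx)$ are $\frac1m\sum b_i$ and $\frac1m\sum\psi_i$. Hence the second derivative of $F(y+tx)$ is $F(y)\Psi(y,x)/m$. This proves the first assertion, since $F$ is always convex on lines through the origin.

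With $\bar b=\frac1m\sum b_i$ we have $\Psi=\sum(c_i-b_i^2)-\sum(b_i-\bar b)^2$. Adding a multiple of $y$ to $x$ changes neither sum, and the effect of scaling is clear. □

It therefore suffices to test pairs that are orthonormal for a convenient inner product. Put $\tau(\kappa)=(\kappa+2+\kappa^{-1})/4$.

**Lemma 2.2** *Let $A\succ0$ be a $2\times2$ matrix, $\kappa=\kappa(A)$ and $0\le\theta\le\frac12$. Every orthonormal pair $y,x$ satisfies $b_A^2\le\kappa/4$ and*
$$\psi_A+\theta b_A^2\ge1-\theta-\frac{(1-\theta)^2}{2-\theta}\,\tau(\kappa).$$
*If $\kappa\ge5$, some orthonormal pair gives equality in the last inequality.*

*Proof* Omit subscripts, and let $r=\sqrt{c-b^2}$ and $\tau=\tau(\kappa)$. Computing $\operatorname{tr}A/\sqrt{\det A}$ in the basis $y,x$ gives $1+b^2+r^2=2r\sqrt\tau$. Thus $b^2\le\tau-1\le\kappa/4$, and
$$\psi+\theta b^2=(2-\theta)r^2-2(1-\theta)r\sqrt\tau+1-\theta .$$
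This quadratic takes the stated minimum at $r_0=(1-\theta)\sqrt\tau/(2-\theta)$, which lies in $[\sqrt\tau/3,\sqrt\tau/2]$. The number $r=\sqrt{\det A}/y^TAy$ ranges over $[\kappa^{-1/2},\kappa^{1/2}]$, and this interval contains $r_0$ if $\kappa\ge5$. □

Taking $\theta=0$ and restricting to a plane, we obtain in every dimension
$$\psi_A\ge-\kappa(A)/8\quad\text{for all orthonormal pairs.}\tag{2}$$
If $\kappa(A)\ge5$, some orthonormal pair in the plane of the extreme eigenvectors satisfies
$$\psi_A\le1-\kappa(A)/8,\qquad b_A^2\le\kappa(A)/4.\tag{3}$$

Next define $K_m>1$ by $\tau(K_m)=\tau_m$, that is,
$$K_m+K_m^{-1}=8m+10+\frac8{m-1}.$$
For $\theta=1/m$, Lemma 2.2 reads
$$m-1+\psi_A+\frac{b_A^2}m\ge\Big(m-\frac1m\Big)\Big(1-\frac{\tau(\kappa)}{\tau_m}\Big).$$
The left side is $\Psi$ for $q_Aq_I^{m-1}$, so this product is convex exactly when $\kappa\le K_m$. This special case is known; see [12, Sect. 4], and [9] for $m=2$.

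We also need the margin in this inequality. If $1\le\kappa\le K=K_m$, then
$$1-\frac{\tau(\kappa)}{\tau(K)}\ge\Big(1-\frac\kappa K\Big)\frac{K-1}{K+2+K^{-1}}\ge\Big(1-\frac\kappa K\Big)\Big(1-\frac3K\Big).$$
Since $K_m\ge8m$, it follows that
$$m-1+\psi_A+\frac{b_A^2}m\ge(m-1)\Big(1-\frac{\kappa}{K_m}\Big)\qquad(\kappa\le K_m).\tag{4}$$

**Definition 2.3** Let $0\le\gamma<1$. A tuple $(S_0,\dots,S_m)$ of $n\times n$ matrices is *$\gamma$-clustered* if there are linear maps $X_0,\dots,X_m$ from $R^n$ into a common Euclidean space such that $S_i=X_i^TX_i$ and
$$\sum_{i=1}^m|X_iu-X_0u|^2\le\gamma|X_0u|^2\qquad(u\in R^n).\tag{5}$$
Let $\gamma_m^*$ be the supremum of those $\gamma$ for which $\prod_{i=1}^mq_{S_i}$ is convex for every $\gamma$-clustered tuple with $S_0\succ0$.

The maps $S_i\mapsto V^TS_iV$ preserve clustering, and convexity is decided on planes. Hence only the case $n=2$, $S_0=I$ matters for $\gamma_m^*$. Also, (5) implies
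$$(1-\sqrt\gamma)^2S_0\preceq S_i\preceq(1+\sqrt\gamma)^2S_0,\tag{6}$$
so $\gamma_m^*>0$ by Zhao's condition. The following is the main result of this section.

**Theorem 2.4** *For every $m\ge2$ we have $\gamma_m^*\le\gamma_m$, where $\gamma_m$ is given by (1). If $m=2$ or $m\ge200$, then $\prod_{i=1}^mq_{S_i}$ is convex for every $\gamma_m$-clustered tuple with $S_0\succ0$, and hence $\gamma_m^*=\gamma_m$.*

*Proof* Put $k=m-1$. For $0<\gamma<1$, let
$$h=\sqrt{1-(1-\gamma)(1-\gamma/k)},\qquad \alpha=\frac{1-h}{1-\gamma/k},\qquad\beta=\frac{1+h}{1-\gamma/k}.$$
Then
$$J(\sigma):=\frac{(\sigma+k)^2}{m-\gamma}-\sigma^2-k=\frac{k-\gamma}{m-\gamma}(\sigma-\alpha)(\beta-\sigma).\tag{7}$$
The ratio $\beta^2/\alpha^2$ increases strictly with $\gamma$. It equals $K_m$ at $\gamma=\gamma_m$, because $\tau(\beta^2/\alpha^2)^{1/2}=(1+h^2)/(1-h^2)$. With $Y=\sum_{i=1}^mX_i$, completing the square gives
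$$\sum_{i=1}^m|X_iu-X_0u|^2-\gamma|X_0u|^2=\sum_{i=1}^m|X_iu|^2-\frac{|Yu|^2}{m-\gamma}+(m-\gamma)\Big|X_0u-\frac{Yu}{m-\gamma}\Big|^2.\tag{8}$$

Take $X_1=\operatorname{diag}(\alpha,\beta)$, $X_2=\dots=X_m=I$ and $X_0=Y/(m-\gamma)$. The right side of (8) vanishes, so the resulting tuple is $\gamma$-clustered. For $\gamma>\gamma_m$ its product is not convex. Thus $\gamma_m^*\le\gamma_m$.

Now suppose that (5) holds with $\gamma=\gamma_m$, $n=2$ and $S_0\succ0$, and let $y,x$ be linearly independent. Number the factors so that $|X_1y|$ is the smallest of $|X_1y|,\dots,|X_my|$. By (5), the map $\bar X=\frac1k\sum_{j\ge2}X_j$ is injective. Give $R^2$ the inner product $\langle\bar Xu,\bar Xv\rangle$. By Lemma 2.1 we may assume that $y,x$ are orthonormal for it. If $|\bar Xu|=1$, then $|Yu|\le|X_1u|+k$, and (5) and (8) give
$$\sum_{j\ge2}|X_ju-\bar Xu|^2\le J(|X_1u|).\tag{9}$$
In particular, the singular values $\sigma_-\le\sigma_+$ of $X_1$ for this inner product lie in $[\alpha,\beta]$. Put
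$$s=\frac{\sigma_+}\beta,\qquad t=\frac\alpha{\sigma_-},\qquad\delta=1-s^2t^2=1-\frac{(\sigma_+/\sigma_-)^2}{K_m}\ge0.$$
By (4),
$$k+\psi_1+b_1^2/m\ge k\delta.\tag{10}$$
If $m=2$, the left side is $\Psi(y,x)$ and we are done. Assume from now on that $m\ge200$. We show that the margin $k\delta$ absorbs the effect of the differences among $X_2,\dots,X_m$.

Write $e=\bar Xy$, $e'=\bar Xx$, $X_jy=e+a_j$ and $X_jx=e'+a_j'$. Then $\sum_{j\ge2}a_j=\sum_{j\ge2}a_j'=0$. Let
$$\epsilon_j=|a_j|^2+|a_j'|^2,\qquad \Gamma=\sum_{j\ge2}\epsilon_j .$$
The number $\Gamma$ is the same for every orthonormal basis. Applying (9) to the right singular vectors of $X_1$ and using (7), we get
$$\Gamma\le J(\sigma_+)+J(\sigma_-)\le\beta^2s(1-s)+(1-t)\sigma_-(\beta-\sigma_-)\le\tfrac34\beta^2\delta.\tag{11}$$
Here we used $s(1-s)\le(1-s^2)/2\le\delta/2$ and $1-t\le\delta$.

Fix $j\ge2$ and omit it from the notation. Put $w=e+a$, $v=e'+a'$ and $\rho=|w|$. Since $m-\gamma\ge k$, we have $J(\sigma)\le2\sigma$. By (9) and the choice of the first index,
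$$(1-\rho)^2\le|a|^2\le2|X_1y|\le2\rho .$$
Hence $\rho^{-1}\le2+\sqrt3$ and $\rho^{-2}<14$.

Using $z^2\ge2z-1$ and $\rho^{-1}\ge2-\rho$, we find
$$c=\frac{|v|^2}{\rho^2}\ge1+2(|v|-1)-2(\rho-1)-2(|v|-1)(\rho-1).$$
Moreover, $|v|-1\ge\langle e',a'\rangle$, $\rho-1\le\langle e,a\rangle+|a|^2/2$ and $(|v|-1)(\rho-1)\le|a||a'|$. Therefore
$$c\ge1+2\langle e',a'\rangle-2\langle e,a\rangle-2\epsilon .$$
Since $e,e'$ are orthonormal, $|\langle w,e'\rangle|/\rho$ is at most the distance from $e$ to the line spanned by $w$, which is at most $|a|$. Thus $b=\langle w,v\rangle/\rho^2$ satisfies $|b|\le(|a|+|a'|)/\rho$, and $2b^2\le56\epsilon$. From $b=\langle w,v\rangle+b(1-\rho^2)$ we also obtain
$$|b-\langle e,a'\rangle-\langle a,e'\rangle|\le|a||a'|+(|a|+|a'|)\,|a|\,(1+\rho^{-1})\le8\epsilon .$$

The linear terms cancel on summing over $j$, so
$$\sum_{j\ge2}\psi_j\ge k-58\Gamma,\qquad\Big|\sum_{j\ge2}b_j\Big|\le8\Gamma.$$
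Lemma 2.2 gives $|b_1|\le\frac12\sqrt{K_m}\le\frac32\sqrt m$. By (10) and (11),
$$\Psi(y,x)\ge k\delta-\Big(58+\frac{24}{\sqrt m}\Big)\Gamma\ge(k-45\beta^2)\delta .$$
Since $k\ge199$ and $\beta\le2k/(k-1)$, we have $45\beta^2<183<k$. Thus $\Psi(y,x)\ge0$. □

**Corollary 2.5** *Let $m=2$ or $m\ge200$. If $\sum_{i=1}^m(A_i^{1/2}-I)^2\preceq\gamma_mI$, then $f$ is convex.*

*Proof* Take $X_0=I$ and $X_i=A_i^{1/2}$ in Theorem 2.4. □

## 3 How Likely Is a Product of Many Forms to Be Convex?

In this section $X_i=G_i/\sqrt d$, $A_i=X_i^TX_i$ and $\kappa_{\max}=\max_i\kappa(A_i)$. We let $m\to\infty$, and $d\ge n\ge2$ may depend on $m$ in any way. "With high probability" means with probability tending to 1, and $C$ denotes absolute constants. We use three known estimates.

**Lemma 3.1** ([5, Theorem II.13]; [3, proof of Lemma 4.1, Theorems 4.5 and 5.5]) *Let $G$ be an $N\times n$ standard Gaussian matrix with $N\ge n\ge2$. Put $\nu=N-n+1$, and let $t>0$. Then:*

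(i) $P(\|G\|>\sqrt N+\sqrt n+t)\le e^{-t^2/2}$;

(ii) $P(\sigma_{\min}(G)\le t\sqrt N)\le(Nt)^\nu/\nu!$;

(iii) *for $t\ge N$,*
$$\Big(\frac{0.245N}{\nu t}\Big)^\nu\le\sqrt{2\pi}\,P\big(\kappa(G^TG)>t^2\big)\le\Big(\frac{6.414N}{\nu t}\Big)^\nu.$$

For a fixed orthonormal pair, $X_iy$ and $X_ix$ are independent $N(0,I/d)$ vectors, and $c_i$ is a ratio of independent $\chi_d^2$ variables. If $d\ge3$, then $Ec_i=d/(d-2)$ and $Eb_i^2=1/(d-2)$, and
$$Eb_i=0,\qquad E\psi_i=1,\qquad Ec_i^{5/4}=\frac{\Gamma(d/2+5/4)\Gamma(d/2-5/4)}{\Gamma(d/2)^2}\le C.\tag{12}$$
Thus $\Psi$ is close to $m$ at each fixed pair. To control all pairs at once, we first limit how many factors can be small in a common direction.

**Lemma 3.2** *Suppose that $2d-n\ge4$. With high probability, for every unit vector $y$ and every $l=2,\dots,m$, the $l$th smallest of the numbers $|X_iy|$ exceeds $t_l=(l/m)^{2/5}/\log m$.*

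*Proof* If the assertion fails for $l$, then some $l$ of the matrices $G_i$, stacked together, have least singular value at most $t_l\sqrt{ld}$. The hypothesis implies $d\ge3$. Hence $\nu=ld-n+1$ satisfies both $\nu\ge ld/2$ and $\nu\ge3(l-2)+5\ge5l/2$. By Lemma 3.1(ii) and $\nu!\ge(\nu/e)^\nu$, for large $m$ the probability of failure at $l$ is at most
$$\Big(\frac{em}l\Big)^l(2et_l)^{5l/2}=\Big[e\Big(\frac{2e}{\log m}\Big)^{5/2}\Big]^l .$$
The sum of these bounds over $l\ge2$ tends to zero. □

**Lemma 3.3** *Suppose that $2d-n\ge4$, and fix $\eta\in(0,1)$. With high probability, every orthonormal pair satisfies*
$$\sum_{i=1}^m\psi_i\ge(1-4\eta)m-\frac{\kappa_{\max}}8 .$$

*Proof* Put $L=2+2\sqrt{\log m}$ and $\rho=m^{-1/10}$. By Lemma 3.1(i), $\max_i\|X_i\|\le L$ with high probability. Write
$$\psi(w,v)=\frac{|v|^2}{|w|^2}-\frac{2\langle w,v\rangle^2}{|w|^4},$$
so that $\psi_i=\psi(X_iy,X_ix)$. Let $\pi$ be the nearest-point projection onto the ball of radius $L$ about the origin. Let $\chi$ be 0 on $[0,\rho/2]$, 1 on $[\rho,\infty)$, and linear in between. Define
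$$\varphi(w,v)=\chi(|w|)\,\psi(w,\pi v),\qquad Z(y,x)=\frac1m\sum_{i=1}^m\varphi(X_iy,X_ix).$$
Since $|\nabla_w\psi|\le C|v|^2/|w|^3$ and $|\nabla_v\psi|\le C|v|/|w|^2$, the function $\varphi$ is Lipschitz with constant $\Lambda=CL^2\rho^{-3}$.

Fix an orthonormal pair. The variables $\varphi(X_iy,X_ix)$ and $\psi_i$ are bounded in absolute value by $c_i$. By Markov's inequality they differ with probability at most $3\rho^2+L^{-2}$. Hence $EZ\to1$ by (12). As a function of $2md$ standard normal variables, $Z$ has Lipschitz constant at most $\Lambda/\sqrt{md}$. Gaussian concentration gives
$$P(Z<EZ-\eta)\le\exp\big(-md\eta^2/(2\Lambda^2)\big).$$

The orthonormal pairs have an $\eta/(\Lambda L)$-net with at most $(C\Lambda L/\eta)^{2n}$ points. Since $d\ge n$ and $\Lambda^2=O(m^{3/5}\log^2m)$, the union bound over this net tends to zero. When $\max_i\|X_i\|\le L$, the function $Z$ is $\Lambda L$-Lipschitz in $(y,x)$. So with high probability $Z\ge1-3\eta$ at every orthonormal pair.

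It remains to remove the truncation. When $\max_i\|X_i\|\le L$,
$$\sum_i\psi_i-mZ=\sum_{i:\,|X_iy|<\rho}\big(1-\chi(|X_iy|)\big)\psi_i .$$
Order these terms by increasing $|X_iy|$. The first is at least $-\kappa_{\max}/8$ by (2). On the event of Lemma 3.2, the $l$th term for $l\ge2$ is at least $-L^2/t_l^2$, and it is present only if $l\le m(\rho\log m)^{5/2}$. The total loss from these later terms is at most
$$5mL^2(\log m)^2(\rho\log m)^{1/2}=o(m).\qquad\square$$

We can now prove the main result of this section.

**Theorem 3.4** *Fix $\varepsilon\in(0,1)$. Let $m\to\infty$, with $d\ge n\ge2$ depending arbitrarily on $m$, and let $A_i=G_i^TG_i/d$. With probability tending to 1, both of the following implications hold:*
$$\kappa_{\max}\le(8-\varepsilon)m\ \Longrightarrow\ f\text{ is convex},$$
$$\kappa_{\max}\ge(8+\varepsilon)m\ \Longrightarrow\ f\text{ is not convex}.$$

*Proof* The inequality $2d-n\ge4$ fails only for $d=n\in\{2,3\}$. By passing to subsequences we may treat these cases separately. In both of them, Lemma 3.1(iii) gives $\kappa_{\max}>m^{7/4}$ with high probability, so the first implication is vacuous. In all other cases it follows from Lemmas 2.1 and 3.3 with $\eta=\varepsilon/32$.

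For the second implication, let $i^*$ be the index attaining $\kappa_{\max}$. Choose an orthonormal pair, depending only on $A_{i^*}$, that satisfies (3) whenever $\kappa_{\max}\ge5$. In that case
$$\Psi\le1-\kappa_{\max}\Big(\frac18-\frac1{2m}\Big)+Q,\qquad Q=\sum_{j\ne i^*}\psi_j+\frac2m\Big(\sum_{j\ne i^*}b_j\Big)^2.\tag{13}$$
Condition on $A_{i^*}$ and on the eigenvalues of all the matrices. The other matrices remain independent, and their laws remain invariant under orthogonal conjugation. Therefore $Q$ has the same distribution as the corresponding expression at a fixed orthonormal pair.

Let $d\ge3$. At a fixed pair, (12) and the weak law of large numbers for triangular arrays give
$$\frac1m\sum_j\psi_j\to1,\qquad\frac1m\sum_jb_j\to0,\qquad\frac1m\max_jc_j\to0$$
in probability. The last limit shows that omitting one index has no effect. Thus $Q/m\to1$ in probability, and (13) proves the implication.

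Let $d=n=2$. At a fixed pair, $Ec_j^{2/3}<\infty$ and $Q\le3\sum c_j\le3(\sum c_j^{2/3})^{3/2}$. Hence $Q\le m^{8/5}$ with high probability. Since also $\kappa_{\max}>m^{7/4}$ with high probability, (13) again gives $\Psi<0$. □

It follows that, uniformly in $n$ and $d$,
$$P\big(\kappa(A_1)\le(8-\varepsilon)m\big)^m-o(1)\le p(m,n,d)\le P\big(\kappa(A_1)\le(8+\varepsilon)m\big)^m+o(1).\tag{14}$$

**Corollary 3.5** *Fix $d\ge n\ge2$ and let $m\to\infty$. Then $p(m,n,d)\to0$ if $d=n$, and $p(m,n,d)\to1$ if $d\ge n+2$. In the remaining case,*
$$p(m,n,n+1)\to e^{-\zeta_n},\qquad\zeta_n=\frac n{16}\,E\|G\|^2,$$
*where $G$ is an $(n+2)\times(n-1)$ standard Gaussian matrix. In particular, $\zeta_2=1/2$ and $\zeta_3=23/16$.*

*Proof* By Lemma 3.1(iii), $P(\kappa(A_1)>t)$ has order $t^{-(d-n+1)/2}$. The first two assertions follow from (14).

For $d=n+1$ we need the constant in this tail. Such constants are known [6], and this case has a short derivation. The eigenvalues $\lambda_1>\dots>\lambda_n$ of $G_1^TG_1$ have density proportional to $e^{-\sum\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j)$. Substitute $\mu_i=\lambda_i-\lambda_n$ for $i<n$. The density factorizes: $\lambda_n$ is exponential with rate $n/2$, and independently of it the $\mu_i$ are distributed as the eigenvalues of $G^TG$. By dominated convergence,
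$$tP(\kappa(A_1)>t)=t\,E\Big[1-\exp\Big(-\frac{n\mu_1}{2(t-1)}\Big)\Big]\to\frac n2E\mu_1=8\zeta_n .$$
Apply (14) and let $\varepsilon\to0$.

For $n=2$, $\mu_1$ is a $\chi_4^2$ variable, so $\zeta_2=1/2$. For $n=3$, write $\mu_{1,2}=s(1\pm r)/2$. The density of $(s,r)$ on $(0,\infty)\times(0,1)$ is proportional to $s^4e^{-s/2}r(1-r^2)$. Thus $Es=10$, $Er=8/15$ and $E\mu_1=23/3$, which gives $\zeta_3=23/16$. □

**Corollary 3.6** *Fix an integer $a\ge2$, and let $m,n\to\infty$. Then $p(m,n,n+a)$ tends to 1 if $m/n^{2(a+1)/(a-1)}\to\infty$, and to 0 if this ratio tends to 0.*

*Proof* For $7\le s\le9$, Lemma 3.1(iii) shows that $mP(\kappa(A_1)>sm)$ has order $\min\{m,\ n^{a+1}m^{-(a-1)/2}\}$. Now use (14). □

*Remark 3.7* In the uniform model with $n=2$ and $m$ large, about 60.65% of the products are convex, so Zhao's formula for the Legendre-Fenchel transform applies to them. A fixed bound on the condition numbers of the scaled matrices covers only an exponentially small fraction, because the independent pairs $(A_1,A_2),(A_3,A_4),\dots$ each violate it with a fixed positive probability.

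## 4 The Threshold in High Dimensions

We now fix $m$ and let $n\to\infty$ with $n/d\to\gamma$. Put $A_0=I$. We show that the restrictions of $(A_0,\dots,A_m)$ to planes are, in the limit, exactly the $\gamma$-clustered tuples.

One inclusion is a norm estimate of the kind provided by strong asymptotic freeness [7]. We prove it directly by letting the matrices act on polynomials in their Gaussian entries. This approach to norm bounds is developed in general by Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [1].

For an integer $D<d$, let $\mathcal P$ be the Euclidean space of $R^n$-valued polynomials of degree at most $D$ in the entries of $G_1,\dots,G_m$, with norm $\|u\|_2=(E|u|^2)^{1/2}$.

**Lemma 4.1** *Suppose that $\sqrt{(n+D)/d}+\sqrt m\,D/d\le\sqrt{\gamma'}<1$. If the columns of the $n\times2$ matrix $V$ belong to $\mathcal P$, then $(E\,V^TA_iV)_{i=0}^m$ is $\gamma'$-clustered.*

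*Proof* For a Gaussian variable $g_s$, the adjoint of the derivative $\partial_s$ is $\partial_s^*=g_s-\partial_s$. Let $s,t$ range over any set of distinct variables, and let the $\phi_s$ be polynomials of degree at most $D$. Integration by parts gives
$$\Big|E\Big(\sum_s\partial_s^*\phi_s\Big)^2-\sum_sE\phi_s^2\Big|=\Big|\sum_{s,t}E(\partial_s\phi_t)(\partial_t\phi_s)\Big|\le\sum_tE|\nabla\phi_t|^2\le D\sum_tE\phi_t^2.\tag{15}$$
The last step follows by expanding in Hermite polynomials.

Denote the entries of $G_i$ by $g_{irc}$. For $u\in\mathcal P$, write $G_iu=C_iu+R_iu$, where
$$(C_iu)_r=\sum_c\partial_{irc}^*u_c,\qquad(R_iu)_r=\sum_c\partial_{irc}u_c .$$
These operators map $\mathcal P$ into the space $\mathcal Q$ of $R^d$-valued polynomials of degree at most $D+1$. Applying (15) to each of the $d$ rows shows that $\|C_i^*C_i-dI\|\le D$. By polar decomposition, there are isometries $U_i:\mathcal P\to\mathcal Q$ with $\|C_i/\sqrt d-U_i\|\le D/d$.

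Let $\mathcal Ru=(R_1u,\dots,R_mu)$ and $\phi=\mathcal Ru$. The adjoint of $\mathcal R$ satisfies $(\mathcal R^*\phi)_c=\sum_{i,r}\partial_{irc}^*\phi_{ir}$. Use the identity in (15) for each column $c$. The error term for column $c$ involves only derivatives in the variables of that column, so summing over $c$ gives
$$\|\mathcal R^*\phi\|_2^2\le n\|\phi\|_2^2+\sum_{i,r}E|\nabla\phi_{ir}|^2\le(n+D)\|\phi\|_2^2 .$$
Since $\|\phi\|_2^2=\langle u,\mathcal R^*\phi\rangle$, we obtain $\|\mathcal Ru\|_2\le\sqrt{n+D}\,\|u\|_2$. The triangle inequality now yields
$$\sum_{i=1}^m\big\|G_iu/\sqrt d-U_iu\big\|_2^2\le\gamma'\|u\|_2^2 .$$

Choose orthogonal maps $O_i$ of $\mathcal Q$ with $O_iU_i=U_1$. For $z\in R^2$, put $X_0z=U_1(Vz)$ and $X_iz=O_i(G_iVz)/\sqrt d$. These maps satisfy Definition 2.3. □

**Lemma 4.2** *Let $\gamma<\gamma'<1$. With probability tending to 1, the tuple $(V^TA_iV)_{i=0}^m$ is $\gamma'$-clustered for every $n\times2$ matrix $V$ with $V^TV=I$.*

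*Proof* Fix $\gamma''\in(\gamma,\gamma')$. Let $\mathcal K$ be the set of $\gamma''$-clustered tuples of $2\times2$ matrices with $\operatorname{tr}S_0=1$. It is convex, as one sees by taking weighted direct sums of the maps $X_i$. It is compact, because these maps are bounded and their common target may be taken to be $R^{2m+2}$.

For a tuple $M=(M_0,\dots,M_m)$ of symmetric $2\times2$ matrices, put
$$s(M)=\max_{S\in\mathcal K}\sum_{i=0}^m\operatorname{tr}M_iS_i,\qquad H_MV=\sum_{i=0}^mA_iVM_i .$$
The operator $H_M$ is symmetric for the Frobenius inner product on $n\times2$ matrices. We claim that, for fixed $M$ and $\eta>0$,
$$P\big(\lambda_{\max}(H_M)>s(M)+\eta\big)\to0.\tag{16}$$

Adding a multiple of $I$ to $M_0$ shifts $\lambda_{\max}(H_M)$ and $s(M)$ equally, so we may assume that $\sum\operatorname{tr}M_iS_i>0$ on $\mathcal K$. Take $l=\lfloor\sqrt d\rfloor$ and $D=2l$. For large $n$, Lemma 4.1 shows that the compression of multiplication by $H_M$ to $\mathcal P\times\mathcal P$ has its spectrum in $[0,s(M)]$. If $V$ is constant, then $H_M^jV\in\mathcal P\times\mathcal P$ for all $j\le l$. Hence $\|H_M^lV\|_2\le s(M)^l\|V\|_2$. Summing the squares over an orthonormal basis gives
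$$E\operatorname{tr}H_M^{2l}\le2n\,s(M)^{2l},$$
and Markov's inequality proves (16).

By Lemma 3.1(i), $\max_i\|A_i\|\le9$ with probability tending to 1. On this event, $\lambda_{\max}(H_M)-s(M)$ is Lipschitz in $M$ with a constant independent of $n$. Applying (16) on a finite net, we conclude that
$$\max_{\operatorname{tr}V^TV=1}\operatorname{dist}\big((V^TA_iV)_i,\mathcal K\big)=\max_{\sum\operatorname{tr}M_i^2\le1}\big(\lambda_{\max}(H_M)-s(M)\big)\to0$$
in probability.

Thus, uniformly over $V^TV=I$, the tuple $S_i=V^TA_iV$ is within $o(1)$ of a $\gamma''$-clustered tuple $(S_i')$, represented by maps $X_i'$. By (6), the eigenvalues of all the $S_i'$ and $S_i$ lie in a fixed compact subinterval of $(0,\infty)$. The maps $X_i=X_i'(S_i')^{-1/2}S_i^{1/2}$ satisfy $X_i^TX_i=S_i$ and $\|X_i-X_i'\|=o(1)$. They therefore satisfy (5) with $\gamma'$. □

The next lemma gives the reverse inclusion.

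**Lemma 4.3** *Let $0\le\gamma'<\gamma<1$, and let $(I,S_1,\dots,S_m)$ be a $\gamma'$-clustered tuple of $2\times2$ matrices. For every $\eta>0$, with probability tending to 1 there is an $n\times2$ matrix $V$ such that $\|V^TA_iV-S_i\|<\eta$ for $i=1,\dots,m$.*

*Proof* Let $\mathcal F$ be the real Hilbert space with an orthonormal basis $e_\omega$ indexed by the finite words in $1,\dots,m$. Put
$$\ell_ie_\omega=e_{i\omega},\qquad W_i=(I+\sqrt\gamma\,\ell_i)(I+\sqrt\gamma\,\ell_i^*).$$
In the state given by $e_\emptyset$, the $W_i$ are free Marchenko-Pastur variables with ratio $\gamma$; see [10]. Independent Wishart matrices are asymptotically free ([13], and [4] for the orthogonally invariant case). That is, for every real noncommutative polynomial $F$,
$$n^{-1}\operatorname{tr}F(A_1,\dots,A_m)\to\langle e_\emptyset,F(W_1,\dots,W_m)e_\emptyset\rangle$$
in probability. The matrix $F(A)$ has bounded norm with probability tending to 1, and its law is invariant under orthogonal conjugation. Hence, for fixed standard basis vectors $\xi_a,\xi_b$,
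$$\xi_a^TF(A)\xi_b\to\delta_{ab}\langle e_\emptyset,F(W)e_\emptyset\rangle\quad\text{in probability.}\tag{17}$$

Let $X_0,\dots,X_m:R^2\to R^N$ represent the given tuple. Then $X_0$ is an isometry. The matrices $B_i=\gamma^{-1/2}(X_i-X_0)X_0^T$ satisfy
$$\sum_iB_i^TB_i\preceq(\gamma'/\gamma)I,\qquad(I+\sqrt\gamma B_i)X_0=X_i .$$
Put $\Delta=(I-\sum_iB_i^TB_i)^{1/2}$, and define Popescu's Poisson kernel [11] by
$$Tu=\sum_{r\ge0}\ \sum_{i_1,\dots,i_r}e_{i_1\cdots i_r}\otimes\Delta B_{i_r}\cdots B_{i_1}u\in\mathcal F\otimes R^N .$$
The series for $|Tu|^2$ telescopes to $|u|^2$, since $\gamma'/\gamma<1$. Thus $T$ is an isometry. Also $(\ell_i^*\otimes I)T=TB_i$. Consequently,
$$(TX_0)^*(W_i\otimes I)(TX_0)=X_i^TX_i=S_i.\tag{18}$$

The vector $W_{i_1}\cdots W_{i_r}e_\emptyset$ equals $\gamma^{r/2}e_{i_1\cdots i_r}$ plus a combination of basis vectors with shorter words. Hence the vectors $F(W)e_\emptyset$ are dense in $\mathcal F$. Approximate the two columns of $TX_0$ by vectors $\sum_{a=1}^NF_{aj}(W)e_\emptyset\otimes\xi_a$, $j=1,2$, so closely that (18) holds with error less than $\eta/2$. By (17), the matrix $V$ with columns $\sum_{a=1}^NF_{aj}(A)\xi_a$ has the required property with probability tending to 1. □

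These lemmas give the main result of this section.

**Theorem 4.4** *Fix $m\ge2$, and let $n\to\infty$ with $d\ge n$ and $n/d\to\gamma\in[0,1]$. Then*
$$p(m,n,d)\to\begin{cases}1,&\gamma<\gamma_m^*,\\0,&\gamma>\gamma_m^*.\end{cases}$$
*The threshold satisfies $0<\gamma_m^*\le\gamma_m<1$. If $m=2$ or $m\ge200$, it equals the root $\gamma_m$ of (1).*

*Proof* If $\gamma<\gamma_m^*$, apply Lemma 4.2 with $\gamma<\gamma'<\gamma_m^*$. With probability tending to 1, $f$ is convex on every two-dimensional subspace, and hence convex.

If $\gamma_m^*<\gamma<1$, choose $\gamma'\in(\gamma_m^*,\gamma)$. There is a $\gamma'$-clustered tuple $(I,S_1,\dots,S_m)$ of $2\times2$ matrices for which $\Psi$ takes a negative value. This property persists under small perturbations. By Lemma 4.3, with probability tending to 1 there is a matrix $V$ for which $z\mapsto f(Vz)$ is not convex.

If $\gamma=1$, restrict $f$ to a coordinate subspace of dimension $\lfloor\gamma''d\rfloor$, where $\gamma_m^*<\gamma''<1$, and use the preceding case. The statements about $\gamma_m^*$ were proved in Sect. 2. □

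*Remark 4.5* The numbers $\alpha,\beta$ in (7) are the edges of Wachter's limiting spectrum [14] for $A_1$ relative to the mean of $A_2,\dots,A_m$. For $m=2$, Theorem 4.4 thus agrees with the criterion of [9]. For $m\ge200$, it says that convexity first fails on a plane where one factor is extreme and all the others nearly coincide.

## 5 Conclusions

For Wishart matrices, the convexity of a product of many quadratic forms is decided by comparing the largest condition number with $8m$. In fixed dimension, a large number of factors destroys convexity when $d=n$ and produces it when $d\ge n+2$. For uniformly distributed trace-one matrices, convex and nonconvex products both keep a positive share of the volume.

In high dimensions there is a sharp threshold for every number of factors, and it equals the best constant in a deterministic mean-square condition. We have computed this constant for $m=2$ and $m\ge200$. For $3\le m\le199$ we have proved only $0<\gamma_m^*\le\gamma_m$, and the exact value remains open.
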